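\documentclass[journal,draftcls,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,cite}

\renewcommand{\Pr}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Short Proof of the Chen--Wang Theorem on\\ Information Velocity over Erasure Tandems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The information velocity (IV) of a tandem network is the number of hops that a message can reliably cross per unit time, in the limit of many hops. Chen and Wang recently studied it for $k$ binary erasure channels without feedback, assuming that the erasure probabilities $\epsilon_i$ are bounded away from one and that the average of $1/(1-\epsilon_i)$ tends to a limit $\zeta$. Their theorem says that the IV of an $m$-bit message is $1/\zeta$ when $m$ is constant or $m=\Theta(k^\rho)$ with $0<\rho<1/2$, for error targets $\xi_k\to0$ with $\log(1/\xi_k)=o(k/m^2)$. We give a short, self-contained proof of this theorem. Instead of following the bits forward through the network, we trace one received symbol backward. Its delay is a sum of independent geometric random variables, and one Chernoff bound for this sum yields both achievability and the converse, for identical and non-identical links alike. Under the same assumption on the links, running the scheme segment by segment attains $1/\zeta$ for every $\rho\in(0,1)$, provided that $\log(1/\xi_k)=o(k^{1-\rho})$. For identical links, a stronger form of this last statement is due to Scarlett.
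\end{abstract}

\section{Introduction}\label{sec:intro}

When a message has to cross a long chain of noisy links, its travel time matters as much as the data rate. Network capacity says little about this time, because it is defined by letting the blocklength grow over a network of fixed size. \emph{Information velocity} (IV) \cite{HPS19} lets the network grow as well. It is the limiting ratio of the number of hops to the time needed to cross them reliably. A relay that waits until it is sure of the message is too slow, so a good scheme must forward information that may still be wrong.

For binary symmetric channels, positive IV follows from the work of Rajagopalan and Schulman \cite{RS94}, and Ling and Scarlett \cite{LS22} attained it with a simple recursive protocol. Gaussian links with feedback were studied in \cite{Inovan24,DKPK24}. For erasure links, Domanovitz, Philosof and Khina \cite{DPK22} found the IV of a single packet by writing its arrival time as a sum of geometric random variables. A longer message over binary erasure channels (BECs) without feedback is harder to handle, since a relay cannot tell which message bit a received symbol stands for. Inovan \cite{Inovan24} obtained a positive IV in this setting with a tree code, and also gave a converse.

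Chen and Wang \cite{CW26} then determined the IV over $k$ BECs, not necessarily identical, for messages of constant size or of $\Theta(k^\rho)$ bits with $\rho<1/2$. Their result and its hypotheses are recalled in Theorem~\ref{thm:main}. In their \emph{bit-separation} scheme, the source repeats each bit for a while and the relays repeat whatever they heard last. To show that no bit is overtaken by the next one, they control the whole trajectory of each bit with a maximal martingale inequality. Non-identical links need a second martingale and a change of scale. The converse is a separate argument based on mutual information. More recently, Scarlett \cite{Scarlett26} gave a multi-letter characterization of the IV for a tandem of identical discrete memoryless channels. It gives the IV of identical BECs for all messages of $o(k)$ bits, but it does not cover non-identical links.

In this work we prove the theorem of Chen and Wang in full from one observation. Start at the destination at time $t$ and step back to the latest unerased transmission on the last hop. From there, step back to the latest earlier one on the preceding hop, and continue to the source. The steps are independent geometric random variables. If $D_t$ is their sum, then:
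\begin{itemize}
\item when the relays repeat what they heard last and $D_t\le t$, the destination holds exactly the symbol that the source sent at time $t+1-D_t$;
\item when $D_t>t$, the destination knows nothing about the message, whatever the relays do.
\end{itemize}
Both halves of the theorem thus follow from the concentration of $D_t$. No collision analysis, martingale or information measure is needed, and non-identical links take no extra work.

\begin{remark}
The scheme we analyze is that of \cite{CW26}, where a possible precursor by Nisan and Parnas, mentioned in \cite{RS94}, is pointed out. The variable $D_t$ is an \emph{age of information}. Its decomposition into independent per-hop terms is known for line networks, from Yates \cite{Yates20} in continuous time and Ayan \emph{et al.} \cite{AGPK19} in discrete time. The tail bound is a standard calculation, as in Janson \cite{Janson18}. The same geometric sum appears in the converse of \cite{CW26}, which follows \cite{Inovan24}, and in the optimal single-packet and single-bit error probabilities of \cite{DPK22,Scarlett26}. Our contribution is to use the backward path in place of the multi-bit collision analysis, and to read the converse off the same path.
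\end{remark}

\section{Problem Formulation and Preliminaries}\label{sec:formulation}

The model is that of \cite{CW26}. Nodes $0,1,\ldots,k$ lie on a line, and hop $i$ is a BEC from node $i$ to node $i+1$ with erasure probability $\epsilon_i\in(0,1)$. Node $0$ holds a message $M=(b_0,\ldots,b_{m-1})$, uniform on $\{0,1\}^m$. At time $n\ge1$, hop $i$ has input $X_i[n]\in\{0,1\}$ and output
\[
Y_i[n]=\begin{cases}X_i[n],&\text{if }S_i[n]=1,\\ \ast,&\text{if }S_i[n]=0.\end{cases}
\]
The \emph{states} $S_i[n]$ are independent of one another and of $M$, with $\Pr\{S_i[n]=0\}=\epsilon_i$.

A code of delay $t$ specifies $X_0[n]$ as a function of $M$, each relay input $X_i[n]$ as a function of the past outputs $Y_{i-1}[1:n-1]$, and an estimate $\hat M$ as a function of $Y_{k-1}[1:t]$. Given an error target $\xi_k\in(0,1)$, let $t^*_{m,k}$ be the least delay of a code with $\Pr\{\hat M\ne M\}<\xi_k$.

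\begin{definition}[Information Velocity]
For message sizes $m=m(k)$ and error targets $\{\xi_k\}$, the IV is
\[
\liminf_{k\to\infty}\frac{k}{t^*_{m,k}}.
\]
It is denoted by $v_m$ when $m$ is constant and by $v_{\rho\text{-poly}}$ when $m=\Theta(k^\rho)$.
\end{definition}

Write $\mu_i:=1/(1-\epsilon_i)$ and $T_k:=\mu_0+\cdots+\mu_{k-1}$. The hypothesis of \cite{CW26} on the links then reads as follows.

\begin{assumption}\label{as:links}
The supremum $B:=\sup_i\mu_i$ is finite, and the limit $\zeta:=\lim_{k\to\infty}T_k/k$ exists.
\end{assumption}

We now define the backward path. To avoid boundary cases, extend the states independently, with the same laws, to all times $n\le0$. Nothing is transmitted at these times. For an integer $t\ge0$, put
\begin{equation}\label{eq:path}
N_k:=t+1,\qquad N_i:=\max\{n<N_{i+1}: S_i[n]=1\}\quad (i=k-1,\ldots,0).
\end{equation}
These maxima exist almost surely. The \emph{delay} of the path is
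\[
D_t:=N_k-N_0=t+1-N_0 .
\]
It depends on the states alone. The following lemma is the only tail estimate we use.

\begin{lemma}\label{lem:delay}
For every $t\ge0$, the delay $D_t$ is a sum of independent geometric random variables with means $\mu_0,\ldots,\mu_{k-1}$. If $B<\infty$ and $0<w\le k$, then
\begin{equation}\label{eq:tail}
\Pr\{|D_t-T_k|\ge w\}\le 2\exp\left(-\frac{w^2}{4B^2k}\right).
\end{equation}
\end{lemma}

The proof is a direct calculation, given in Appendix~\ref{app:delay}.

\section{Main Results}\label{sec:results}

Our main purpose is a new proof of the following theorem.

\begin{theorem}[{Chen and Wang \cite[Theorem 3.1]{CW26}}]\label{thm:main}
Under Assumption~\ref{as:links}, let $\xi_k\to0$.
\begin{enumerate}
\item If $m\ge1$ is constant and $\log(1/\xi_k)=o(k)$, then $v_m=1/\zeta$.
\item If $0<\rho<1/2$ and $\log(1/\xi_k)=o(k^{1-2\rho})$, then $v_{\rho\text{-poly}}=1/\zeta$.
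\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Section~\ref{sec:separation} shows that $\limsup_k t^*_{m,k}/k\le\zeta$ in both cases. Theorem~\ref{thm:converse} below gives the matching lower bound.
\end{IEEEproof}

The threshold $1/2$ comes from the fluctuations of $D_t$, which can be of order $\sqrt k$ and must fit within the time given to one bit. If a few relays restore the original timing, the fluctuations no longer accumulate. This gives the next result, which is proved in Section~\ref{sec:retiming} and is not needed for Theorem~\ref{thm:main}.

\begin{theorem}[Longer messages]\label{thm:long}
Under Assumption~\ref{as:links}, let $0<\rho<1$, and let $\xi_k\to0$ with $\log(1/\xi_k)=o(k^{1-\rho})$. Then $v_{\rho\text{-poly}}=1/\zeta$.
\end{theorem}

For identical links, \cite[Corollary 1]{Scarlett26} is stronger, as it allows every $m=o(k)$ and $\log(1/\xi_k)=o(k)$. What Theorem~\ref{thm:long} adds is the case of non-identical links, with an uncoded scheme.

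Both theorems use the following converse, a form of \cite[Theorem 3.3]{CW26} that we prove in Appendix~\ref{app:converse}.

\begin{theorem}[Converse]\label{thm:converse}
Under Assumption~\ref{as:links}, for any message sizes $m(k)\ge1$ and any $\xi_k\to0$,
\[
\liminf_{k\to\infty} t^*_{m,k}/k\ge\zeta .
\]
This remains true if every node knows all the states.
\end{theorem}

\section{Achievability}\label{sec:achievability}

The relays use the \emph{forward-the-last-received} rule: $X_i[n]$ is the most recent unerased symbol in $Y_{i-1}[1:n-1]$, with default value $0$. Define $X_k[n]$ by the same rule, so that $X_k[t+1]$ is the symbol held by the destination after time $t$.

Suppose that the path \eqref{eq:path} has $N_0\ge1$. Then every $N_i$ is positive, and the latest unerased transmission on hop $i$ before time $N_{i+1}$ takes place at time $N_i$. Hence $X_{i+1}[N_{i+1}]=X_i[N_i]$ for $0\le i<k$. Chaining these equalities gives
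\begin{equation}\label{eq:delayline}
X_k[t+1]=X_0[t+1-D_t]\qquad\text{whenever } t+1-D_t\ge1 .
\end{equation}
In other words, the whole tandem acts as a delay line whose random delay does not depend on its input.

\subsection{The bit-separation scheme}\label{sec:separation}

Over such a line it suffices to hold each bit for a fixed period and to sample in the middle of that period, shifted by the mean delay. Fix an integer $w$ with $1\le w\le k$.
\begin{itemize}
\item The source sets $X_0[n]=b_j$ for $2jw<n\le(2j+2)w$ and $0\le j<m$. Afterwards it sends zeros.
\item The relays follow the rule above.
\item The destination sets $\hat b_j=X_k[\tau_j+1]$, where $\tau_j:=\lfloor T_k\rfloor+(2j+1)w$.
\end{itemize}

\begin{proposition}\label{prop:error}
This scheme has delay at most $T_k+2mw$. It decodes every message correctly outside an event that depends only on the states and has probability at most
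\[
2m\exp\left(-\frac{w^2}{4B^2k}\right).
\]
\end{proposition}
\begin{IEEEproof}
The delay is $\tau_{m-1}\le T_k+2mw$. Suppose that $|D_{\tau_j}-T_k|<w$. Since $T_k<\lfloor T_k\rfloor+1\le T_k+1$, we have
\[
2jw<\tau_j+1-D_{\tau_j}<(2j+2)w+1 .
\]
The integer in the middle is therefore a time at which the source sends $b_j$, and \eqref{eq:delayline} gives $\hat b_j=b_j$. Now apply \eqref{eq:tail} and take a union bound over $j$.
\end{IEEEproof}

\begin{IEEEproof}[Achievability in Theorem~\ref{thm:main}]
Fix $\delta\in(0,1)$ and take $w=\lfloor\delta k/m\rfloor$. Since $m=o(k)$, we have $\delta k/(2m)\le w\le k$ for large $k$. By Proposition~\ref{prop:error}, the delay is at most $T_k+2\delta k$ and
\[
\Pr\{\hat M\ne M\}\le 2m\exp\left(-\frac{\delta^2}{16B^2}\cdot\frac{k}{m^2}\right).
\]
Here $k/m^2$ is $\Theta(k)$ in the first case of the theorem and $\Theta(k^{1-2\rho})$ in the second. In both cases $\log(2m/\xi_k)=o(k/m^2)$, so the error probability is less than $\xi_k$ for large $k$. Thus $\limsup_k t^*_{m,k}/k\le\zeta+2\delta$, and we let $\delta\to0$.
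\end{IEEEproof}

\subsection{The retiming scheme}\label{sec:retiming}

For longer messages we let selected relays decode and forward, an idea also used in \cite{RS94,LS22}. Here each of them simply samples a bit and repeats it for a full period.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:long}]
Again fix $\delta\in(0,1)$, take $w=\lfloor\delta k/m\rfloor$, and let $k$ be large. Cut the tandem into $m$ consecutive segments of $\lfloor k/m\rfloor$ or $\lceil k/m\rceil$ hops. Each segment then has between $w$ and $2k/m$ hops. For $0\le s<m$, let $T^{(s)}$ be the sum of the $\mu_i$ in segment $s$, and put
\[
a_0:=0,\qquad a_{s+1}:=a_s+\lfloor T^{(s)}\rfloor+w .
\]

Segment $s$ ignores its first $a_s$ time slots and then runs the scheme of Section~\ref{sec:separation}, with $T^{(s)}$ in place of $T_k$. For $s\ge1$, its message consists of the bits decoded by segment $s-1$. This respects causality. Indeed, segment $s$ decodes bit $j$ at time
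\[
a_s+\lfloor T^{(s)}\rfloor+(2j+1)w=a_{s+1}+2jw,
\]
and segment $s+1$ first sends that bit one slot later. The destination finishes at time
\[
a_m+2(m-1)w\le T_k+3mw\le T_k+3\delta k .
\]

Apply Proposition~\ref{prop:error} to each segment, using $w\ge\delta k/(2m)$, and take a union bound. This gives
\[
\Pr\{\hat M\ne M\}\le 2m^2\exp\left(-\frac{\delta^2}{32B^2}\cdot\frac{k}{m}\right).
\]
Since $k/m=\Theta(k^{1-\rho})$, the right side is less than $\xi_k$ for large $k$. Letting $\delta\to0$ yields $\limsup_k t^*_{m,k}/k\le\zeta$, and Theorem~\ref{thm:converse} supplies the lower bound.
\end{IEEEproof}

\section{Comparison of the Proofs}\label{sec:comparison}

Table~\ref{tab:compare} compares the two proofs of Theorem~\ref{thm:main}. The saving in achievability comes from \eqref{eq:delayline}. A bit followed forward may be overwritten at any hop, so its entire trajectory has to be controlled. A symbol followed backward has already arrived, and the only question is when it was sent.

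\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs of Theorem~\ref{thm:main}}\label{tab:compare}
\begin{tabular}{p{0.17\textwidth}p{0.39\textwidth}p{0.32\textwidth}}
\toprule
Step & Chen and Wang \cite{CW26} & This paper\\
\midrule
Correct decoding & Each bit stays near its nominal position at all times & One delay per bit is near its mean\\
Concentration & Maximal Azuma--Hoeffding inequality & Chernoff bound for an independent sum\\
Non-identical links & Second martingale, change of scale and spacing lemma & No change\\
Converse & Mutual information recursion, Lyapunov central limit theorem and Fano's inequality & Induction along the same path, with the same tail bound\\
\bottomrule
\end{tabular}
\end{table}

\appendices

\section{Proof of Lemma~\ref{lem:delay}}\label{app:delay}

Put $G_i:=N_{i+1}-N_i$, so that $D_t=\sum_{i<k}G_i$. Fix positive integers $g_0,\ldots,g_{k-1}$. The event that $G_i=g_i$ for all $i$ says exactly that, at prescribed times, each hop $i$ has one success followed by $g_i-1$ erasures. Its probability is $\prod_i(1-\epsilon_i)\epsilon_i^{g_i-1}$. Hence the $G_i$ are independent and geometric, with means $\mu_i$.

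Let $|\lambda|\le1/(2B)$. Since $1-e^{-\lambda}\le\lambda$, we have $\mu_i(1-e^{-\lambda})\le\mu_i\lambda\le1/2$, and in particular $\epsilon_ie^\lambda<1$. Summing the geometric series gives
\[
\E\big[e^{\lambda G_i}\big]
=\frac{1}{1-\mu_i(1-e^{-\lambda})}
\le\frac1{1-\mu_i\lambda}
\le e^{\mu_i\lambda+B^2\lambda^2},
\]
where the last step uses $-\ln(1-x)\le x+x^2$ for $|x|\le1/2$. By independence, $\E[e^{\lambda(D_t-T_k)}]\le e^{kB^2\lambda^2}$.

Now apply Markov's inequality with $\lambda=\pm w/(2B^2k)$, which is admissible because $w\le k$ and $B\ge1$. Each of the two tails is at most
\[
\exp\big(kB^2\lambda^2-|\lambda|w\big)=\exp\left(-\frac{w^2}{4B^2k}\right).
\]
Adding them gives \eqref{eq:tail}. \hfill\IEEEQED

\section{Converse: Proof of Theorem~\ref{thm:converse}}\label{app:converse}

Consider any code of delay $t$, and allow its functions to depend on the states. Fix a realization of all the states for which $D_t>t$, that is, $N_0\le0$ in \eqref{eq:path}. Every symbol in the network is now a function of $M$ alone. We show by induction on $i=0,\ldots,k-1$ that
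\begin{equation}\label{eq:blind}
\text{the outputs } Y_i[n],\ 1\le n<N_{i+1},\ \text{do not depend on } M .
\end{equation}
The outputs with $N_i<n<N_{i+1}$ are erasures, by the definition of $N_i$. It remains to consider $1\le n\le N_i$. For $i=0$ there is no such $n$. For $i\ge1$, the input $X_i[n]$ is determined by the states and the outputs of hop $i-1$ before time $N_i$. By the induction hypothesis it does not depend on $M$, and neither does $Y_i[n]$. This proves \eqref{eq:blind}.

Taking $i=k-1$ shows that $Y_{k-1}[1:t]$, and hence $\hat M$, is the same for all messages. Since $M$ is uniform and independent of the states,
\[
\Pr\{\hat M\ne M\}\ge(1-2^{-m})\Pr\{D_t>t\}\ge\tfrac12\Pr\{D_t>t\}.
\]

Fix $\delta\in(0,1)$. By \eqref{eq:tail} with $w=\delta k$, every code of delay $t\le T_k-\delta k$ satisfies
\[
\Pr\{\hat M\ne M\}\ge\frac12-\exp\left(-\frac{\delta^2k}{4B^2}\right).
\]
For large $k$ the right side exceeds $\xi_k$, so $t^*_{m,k}>T_k-\delta k$. Dividing by $k$, letting $k\to\infty$, and then letting $\delta\to0$ proves the theorem. \hfill\IEEEQED

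\end{document}
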